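# A short proof of the condition number bound for rational Arnoldi with near-optimal continuation pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational Arnoldi algorithm orthogonalizes a sequence of vectors whose conditioning depends on free parameters, the continuation pairs. Berljafa and Güttel choose these pairs from a prediction of the next basis vector. For the sequential algorithm in exact arithmetic, with a unit starting vector and scaled prediction errors $\varepsilon_j<1$, they prove that the singular values of the nonorthogonal basis lie between $\prod_j(1-\varepsilon_j)$ and $\prod_j(1+\varepsilon_j)$. We give a short, self-contained proof of this theorem. It uses only the commutativity of two shifts of a matrix, Pythagoras' theorem, and the triangle inequality, and it dispenses with a rank assumption. The same proof shows that the singular values lie within $(\sum_j\varepsilon_j^2)^{1/2}$ of one.

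**Key words.** rational Krylov, Arnoldi algorithm, continuation pair, condition number

## 1. Introduction

Rational Krylov spaces are used to compute eigenvalues of large matrices, to reduce dynamical systems, and to approximate matrix functions. An orthonormal basis of such a space is usually obtained with Ruhe's rational Arnoldi algorithm [8]. Starting from a unit vector $w_1=b$, step $j$ of this algorithm solves a shifted linear system for a vector $w_{j+1}$ and orthonormalizes it against its predecessors. The reliability of the orthogonalization depends on the condition number $\kappa=\sigma_{\max}/\sigma_{\min}$ of

$$
W_{j+1}=[\,w_1\ \ w_2\ \ \cdots\ \ w_{j+1}\,].
$$

The right-hand sides of the linear systems can be chosen in many ways, and the choice affects this condition number. Its effect on extended Krylov methods has recently been studied by Lund and Schweitzer [7].

Berljafa and Güttel [3] introduced *near-optimal continuation pairs*, which determine the right-hand side from an inexpensive prediction of the next basis vector. Their main theorem [3, Theorem 3.4] concerns $m$ steps of the sequential algorithm in exact arithmetic. It states that if the scaled prediction errors satisfy $\varepsilon_j<1$, then

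$$
\prod_{i=1}^{j}(1-\varepsilon_i)\le\sigma_{\min}(W_{j+1})\le\sigma_{\max}(W_{j+1})\le\prod_{i=1}^{j}(1+\varepsilon_i),
\qquad j=1,\dots,m. \tag{1.1}
$$

Their proof, the only one we know of, has two stages. The first identifies $w_{j+1}$ [3, Theorem 3.1]. It sets up an inexact rational Arnoldi decomposition, a type of relation also studied by Lehoucq and Meerbergen [4], and transforms it into an exact one. It then assumes that the new basis has full rank and applies the theory of optimal continuation pairs, which is developed from a determinant formula in [2]. The second stage combines a QR factorization of $W_j$ with singular value inequalities for sums and products. The same factorization underlies the product bounds of Lotfi, Langou, and Meysami [6, section 7] for imperfect orthogonalization, which build on [5].

Our aim is to prove (1.1) without this apparatus. We replace the first stage by exhibiting a single vector whose images under two shifts of the matrix are the input and the output of the Arnoldi step. We replace the second stage by one scalar inequality. Multiplying this inequality over the steps gives (1.1), and summing it gives an additive bound that is much smaller when there are many steps with small errors.

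Section 2 describes the algorithm and the continuation strategy. Section 3 contains the proof, two consequences, and a comparison with the earlier argument. Section 4 concludes.

## 2. Rational Arnoldi algorithm and continuation pairs

The constructions in this section are those of [8] and [3]. Arithmetic is exact and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal R(V)$ for the range of $V$, $e_k$ for the $k$th canonical vector, and $\underline t$ for a vector $t$ with one zero appended.

### 2.1. The sequential algorithm

Let $A\in\mathbb C^{N,N}$, and let $b\in\mathbb C^N$ satisfy $\|b\|=1$. This normalization is the hypothesis $R_1=I_1$ of [3, Theorem 3.4]. We are given poles $\mu_j/\nu_j$ such that $\nu_jA-\mu_jI$ is nonsingular. Infinite poles, $\nu_j=0$, are allowed.

Set $v_1=w_1=b$, and let $K_0,H_0$ be empty $1\times0$ matrices. At step $j$, the matrix $V_j=[\,v_1\ \cdots\ v_j\,]$ has orthonormal columns and the same range as $W_j$. One selects a *continuation pair* $(\eta_j/\rho_j,t_j)$, with $t_j\in\mathbb C^j$, and computes

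$$
w_{j+1}=(\nu_jA-\mu_jI)^{-1}(\rho_jA-\eta_jI)V_jt_j. \tag{2.1}
$$

The algorithm breaks down if $w_{j+1}\in\mathcal R(V_j)$. Otherwise a Gram–Schmidt step gives $v_{j+1}$ and $c_j\in\mathbb C^{j+1}$ with $w_{j+1}=V_{j+1}c_j$. The matrices $K_j,H_j\in\mathbb C^{j+1,j}$ are formed by appending to $K_{j-1},H_{j-1}$ a zero row and then the respective columns

$$
\nu_jc_j-\rho_j\underline t_j\qquad\text{and}\qquad \mu_jc_j-\eta_j\underline t_j. \tag{2.2}
$$

Clearing the inverse in (2.1) gives

$$
A(\nu_jw_{j+1}-\rho_jV_jt_j)=\mu_jw_{j+1}-\eta_jV_jt_j.
$$

This is the last column of the relation

$$
AV_{j+1}K_j=V_{j+1}H_j, \tag{2.3}
$$

whose other columns hold by the preceding steps.

### 2.2. Near-optimal continuation pairs

To select the pair at step $j$, take an auxiliary pair $(\hat\eta/\hat\rho,\hat t)$ and an approximation $\hat w\notin\mathcal R(V_j)$ to

$$
z=(\nu_jA-\mu_jI)^{-1}(\hat\rho A-\hat\eta I)V_j\hat t. \tag{2.4}
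$$

We omit the index $j$ on quantities needed only within one step. A Gram–Schmidt step applied to $\hat w$ gives

$$
\hat w=[\,V_j\ \ \hat v_{j+1}\,]\,\hat c,\qquad \|\hat v_{j+1}\|=1,\qquad \hat v_{j+1}\perp\mathcal R(V_j), \tag{2.5}
$$

where the last entry $\beta$ of $\hat c$ is positive. The *scaled prediction error* and its norm are

$$
\hat f_{j+1}=(z-\hat w)/\beta,\qquad \varepsilon_j=\|\hat f_{j+1}\|. \tag{2.6}
$$

Extend $K_{j-1},H_{j-1}$ to $\hat K,\hat H\in\mathbb C^{j+1,j}$ as in (2.2), with last columns $\nu_j\hat c-\hat\rho\,\underline{\hat t}$ and $\mu_j\hat c-\hat\eta\,\underline{\hat t}$. The last rows of $\hat K$ and $\hat H$ are then $\nu_j\beta e_j^T$ and $\mu_j\beta e_j^T$, so the last row of $\nu_j\hat H-\mu_j\hat K$ vanishes.

**Definition 2.1** ([3, section 3.1]). *The pair $(\eta_j/\rho_j,t_j)$ is near-optimal if, for some $x\in\mathbb C^j$ and $\gamma\ne0$,*

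$$
(\rho_j\hat H-\eta_j\hat K)x=\gamma e_{j+1},\qquad
(\nu_j\hat H-\mu_j\hat K)x=\gamma\,\underline t_j. \tag{2.7}
$$

The first equation says that $(\eta_j/\rho_j,x)$ is an eigenpair of the upper $j\times j$ part of $(\hat H,\hat K)$, and that $\gamma=x_j(\rho_j\hat h_{j+1,j}-\eta_j\hat k_{j+1,j})$. The second defines $t_j$. Thus (2.7) is exactly [3, (3.6)–(3.7)], including the requirement $\gamma\neq0$ made there. Likewise, (2.6) is the error in [3, (3.12)], where it is expressed through the residual $(\nu_jA-\mu_jI)(\hat w-z)$.

## 3. Conditioning of the nonorthogonal basis

We first identify the vector that a near-optimal pair produces, and then bound the singular values of $W_{j+1}$.

### 3.1. A single step

The following lemma is [3, Theorem 3.1] without its rank assumption.

**Lemma 3.1.** *If step $j$ uses a near-optimal pair, then $w_{j+1}=\hat v_{j+1}+\hat f_{j+1}$.*

*Proof.* Put $u=\hat v_{j+1}+\hat f_{j+1}$ and $U=[\,V_j\ \ u\,]$. By (2.5) and (2.6) we have $U\hat c=z$, and therefore

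$$
AU\hat K=U\hat H. \tag{3.1}
$$

Indeed, the first $j-1$ columns of (3.1) are $AV_jK_{j-1}=V_jH_{j-1}$. The last column reads $A(\nu_jz-\hat\rho V_j\hat t)=\mu_jz-\hat\eta V_j\hat t$, which is (2.4).

Let $p=\gamma^{-1}U\hat Kx$. Then $Ap=\gamma^{-1}U\hat Hx$, so multiplying the two equations (2.7) by $\gamma^{-1}U$ gives

$$
(\rho_jA-\eta_jI)p=u,\qquad (\nu_jA-\mu_jI)p=V_jt_j.
$$

Insert the second equation into (2.1). Since shifts of $A$ commute, $w_{j+1}=(\rho_jA-\eta_jI)p=u$. $\square$

### 3.2. The condition number bound

We can now prove [3, Theorem 3.4].

**Theorem 3.2.** *Let $\|b\|=1$, and suppose that each step $j=1,\dots,m$ of the algorithm in section 2.1 uses a near-optimal pair with $\varepsilon_j<1$. Then no breakdown occurs and (1.1) holds. In particular,*

$$
\kappa(W_{m+1})\le\prod_{i=1}^m\frac{1+\varepsilon_i}{1-\varepsilon_i}.
$$

*Proof.* The vector $\hat v_{j+1}$ has distance $1$ from $\mathcal R(V_j)$. By Lemma 3.1 it has distance $\varepsilon_j<1$ from $w_{j+1}$, so there is no breakdown.

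Fix $j\le m$ and a unit vector $y\in\mathbb C^{j+1}$. For $i=1,\dots,j+1$, let $d_i$ be the norm of

$$
g_i=\bigl(y_1w_1+\dots+y_iw_i,\ \ y_{i+1},\ \dots,\ y_{j+1}\bigr)\in\mathbb C^{N}\times\mathbb C^{j+1-i}.
$$

Thus $d_1=1$ and $d_{j+1}=\|W_{j+1}y\|$.

For $i\le j$, replace $w_{i+1}$ by $\hat v_{i+1}$ in $g_{i+1}$. By Lemma 3.1, this moves $g_{i+1}$ a distance $\varepsilon_i|y_{i+1}|$. By Pythagoras' theorem, the resulting vector has norm $d_i$, because $\hat v_{i+1}$ is a unit vector orthogonal to $w_1,\dots,w_i$. The triangle inequality now gives

$$
|d_{i+1}-d_i|\le\varepsilon_i|y_{i+1}|\le\varepsilon_id_i, \tag{3.2}
$$

where the last step holds because $y_{i+1}$ is an entry of $g_i$. Hence $(1-\varepsilon_i)d_i\le d_{i+1}\le(1+\varepsilon_i)d_i$ for $i=1,\dots,j$, and so

$$
\prod_{i=1}^j(1-\varepsilon_i)\le\|W_{j+1}y\|\le\prod_{i=1}^j(1+\varepsilon_i).
$$

As $y$ was an arbitrary unit vector, this is (1.1). $\square$

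### 3.3. Two consequences

The last step of (3.2) discards the fact that the entries of a unit vector cannot all be large. Keeping it gives an additive bound.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $\delta_j=(\varepsilon_1^2+\dots+\varepsilon_j^2)^{1/2}$ for $j\le m$. Then all singular values of $W_{j+1}$ lie in $[1-\delta_j,1+\delta_j]$. If $\delta_m<1$, then*

$$
\kappa(W_{m+1})\le\frac{1+\delta_m}{1-\delta_m}.
$$

*Proof.* Summing the first inequality of (3.2) and applying the Cauchy–Schwarz inequality gives $\bigl|\|W_{j+1}y\|-1\bigr|\le\sum_{i=1}^j\varepsilon_i|y_{i+1}|\le\delta_j$. $\square$

For example, if $m=16$ and every $\varepsilon_j$ equals $0.15$, the bound on $\kappa(W_{17})$ in Theorem 3.2 is about $126$, whereas Corollary 3.3 gives $4$. The upper bound $1+\delta_j$ never exceeds the one in (1.1). The lower bound $1-\delta_j$ is uninformative once $\delta_j\ge1$, so the corollary does not supersede the theorem.

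Lemma 3.1 also controls the angle between each new vector and the current space.

**Corollary 3.4.** *If step $j$ uses a near-optimal pair with $\varepsilon_j<1$, then the angle $\theta\in[0,\pi/2]$ between $w_{j+1}$ and $\mathcal R(V_j)$ satisfies $\cos\theta\le\varepsilon_j$.*

*Proof.* Put $a=|\hat v_{j+1}^*w_{j+1}|/\|w_{j+1}\|$. Since $\hat v_{j+1}$ is a unit vector orthogonal to $\mathcal R(V_j)$, we have $\sin\theta\ge a$. The distance from $\hat v_{j+1}$ to $\operatorname{span}\{w_{j+1}\}$ is $\sqrt{1-a^2}$, and by Lemma 3.1 it is at most $\varepsilon_j$. Hence $\cos\theta\le\sqrt{1-a^2}\le\varepsilon_j$. $\square$

For $0<\varepsilon_j<1$ this reads $\theta\ge\arctan\bigl((1-\varepsilon_j^2)^{1/2}/\varepsilon_j\bigr)$. It improves the bound $\theta\ge\arctan\bigl((1-\varepsilon_j)/\varepsilon_j\bigr)$ of [3, Corollary 3.2].

### 3.4. Relation to earlier arguments

Relation (3.1) is due to Berljafa and Güttel [3, (3.13)]. They reach it by shifting an inexact decomposition, absorbing its residual into the last basis vector, shifting back, and dividing by $\nu_j$. The observation $U\hat c=z$ replaces these manipulations and covers $\nu_j=0$ as well.

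Our computation with $p$ is a one-vector form of the identities [3, (2.6), (2.9)], and $p$ is formed like a Ritz vector in [8]. In this form the computation needs no rank condition on $U$. The determinant formula and the theory of optimal pairs can therefore be omitted.

Like the proof in [3], our proof of Theorem 3.2 treats one column at a time. It follows the length of a single vector, however, and so needs no triangular factors and no perturbation or product inequalities for singular values. It also retains the factor $|y_{i+1}|$, which yields Corollary 3.3.

Making one replacement at a time and then applying Cauchy–Schwarz is a familiar pattern, known in quantum computing as the hybrid argument [1]. Corollary 3.3 also resembles the classical Paley–Wiener criterion for systems close to an orthonormal one; see [9, Chapter 1]. Here the comparison vectors $\hat v_2,\dots,\hat v_{m+1}$ need not be mutually orthogonal.

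## 4. Summary and future work

We have proved the singular value bounds of Berljafa and Güttel directly from the definition of near-optimal pairs, for the sequential algorithm in exact arithmetic with $\|b\|=1$ and $\varepsilon_j<1$. The proof consists of Lemma 3.1 and inequality (3.2). It also shows that the condition number is bounded independently of the number of steps whenever $\sum_j\varepsilon_j^2$ stays below a fixed constant less than one.

As in [3], the theorem does not cover the parallel algorithm. There, each prediction is orthogonal only to the vectors of earlier parallel steps, and the use of Pythagoras' theorem in (3.2) is no longer justified. It would be useful to find conditions on the poles that control the angles between simultaneously computed vectors.

## References

[1] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput., 26 (1997), pp. 1510–1523.

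[2] M. Berljafa and S. Güttel, *Generalized rational Krylov decompositions with an application to rational approximation*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 894–916.

[3] M. Berljafa and S. Güttel, *Parallelization of the rational Arnoldi algorithm*, SIAM J. Sci. Comput., 39 (2017), pp. S197–S221. Statement and equation numbers refer to the preprint version.

[4] R. B. Lehoucq and K. Meerbergen, *Using generalized Cayley transformations within an inexact rational Krylov sequence method*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 131–148.

[5] J. Liesen, M. Rozložník, and Z. Strakoš, *Least squares residuals and minimal residual methods*, SIAM J. Sci. Comput., 23 (2002), pp. 1503–1525.

[6] A. Lotfi, J. Langou, and M. Meysami, *Probabilistic analysis of least squares, orthogonal projection, and QR factorization algorithms subject to Gaussian noise*, arXiv:2409.18905, version of June 2026.

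[7] K. Lund and M. Schweitzer, *On the stability of basis construction in extended Krylov subspace methods*, arXiv:2610.21603, 2026.

[8] A. Ruhe, *Rational Krylov: A practical algorithm for large sparse nonsymmetric matrix pencils*, SIAM J. Sci. Comput., 19 (1998), pp. 1535–1551.

[9] R. M. Young, *An Introduction to Nonharmonic Fourier Series*, Academic Press, New York, 1980.
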